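# The optimal runtime of a quantum neuron, and a nearly optimal neuron on one qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neuron writes the sign of a weighted sum of $n$ input qubits onto an output qubit. For weights of resolution $\delta$ and error $\epsilon$, the repeat-until-success neuron of Cao, Guerreschi and Aspuru-Guzik loads the weighted sum $O((n/\delta)^{2.075}\epsilon^{-3.15})$ times. Phase estimation reduces this to $O(\log(n/\delta))$, using a logarithmic number of ancillas. We show that the optimum for a coherent neuron is $\Theta(\log(n/\delta)/\log\log(n/\delta))$, for every small constant error and for a range of vanishing errors. The lower bound allows unlimited ancillas, measurements and feed-forward. We then construct a neuron with no ancillas whose runtime is $\log^{1+o(1)}(n/\delta)$ at constant error, and which can be made exact at an extra factor $\log^2 n$. In particular, one qubit computes the majority of $n$ read-only bits with $n\log^{1+o(1)}n$ gates at bounded error, where the exponent is optimal, and with $n\log^{3+o(1)}n$ gates exactly. The previous bound was $O(n^2)$.

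---

A threshold neuron forms a weighted sum of its inputs and reports the sign. On a quantum computer the sum is easy to form, because controlled rotations about a common axis add their angles. The work lies in extracting the sign without disturbing a superposition of inputs.

Cao, Guerreschi and Aspuru-Guzik [1] approached this with nested repeat-until-success circuits. Their Theorem 1 gives expected runtime $O((n/\delta)^{2.075}\epsilon^{-3.15})$, counted in elementary circuits that each load the sum a constant number of times. Their construction also distorts the amplitudes of a superposition, an effect later addressed by Guerreschi [2].

Two stronger methods are known. Quantum signal processing [3,4] needs $O((n/\delta)\log(1/\epsilon))$ loadings and constant workspace. With it, Maslov et al. [5] computed majority exactly on one qubit using $O(n)$ loadings, or $O(n^2)$ gates. Phase estimation [6,7] loads the sum at geometrically increasing scales. It needs $O(L)$ loadings and $O(L)$ ancillas, where $L\approx\log(n/\delta)$, and this number of loadings is optimal for estimating the whole phase [8]. Reversible adders offer a different route, which also uses a logarithmic or larger register; see [9,10] for recent circuits.

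Here we improve on both methods. The sign is asymptotically cheaper than the whole phase, and we determine its cost up to a constant factor. Nearly the same cost is attainable with the output qubit alone.

| Construction | Loadings | Ancillas |
|---|---|---|
| Repeat-until-success [1] | $O((n/\delta)^{2.075}\epsilon^{-3.15})$ | $O(\log\frac{n}{\delta\epsilon})$ |
| Signal processing [3,4] | $O((n/\delta)\log\frac1\epsilon)$ | $O(1)$ |
| Phase estimation [6,7] | $O(L)$ | $O(L)$ |
| Theorem 1, for $2^{-L^{1/8}}\le\epsilon\le\frac1{100}$ | $\Theta(L/\log L)$ | $L^{O(1)}$ |
| Theorem 2 | $L^{1+o(1)}\min\{\log\frac1\epsilon,\log^2n\}$ | none |

## Construction of the quantum neuron

Let $n\ge2$ and $0<\delta\le1$. For $x\in\{0,1\}^n$ the input signal is
$$\theta(x)=w_1x_1+\dots+w_nx_n+b,\qquad |w_i|\le1,\quad |b|\le n.$$
We assume $|\theta(x)|\ge\delta/2$ for all $x$. This holds for the weights of *resolution* $\delta$ used in [1], namely $w_i\in\delta\mathbb Z$ and $b\in\delta\mathbb Z+\delta/2$. Let $f(x)=1$ if $\theta(x)>0$, and $f(x)=0$ otherwise. Logarithms have base 2. Put
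$$L=\lceil\log(8n/\delta)\rceil,\qquad z=2\theta(x)/\delta,\qquad\text{so that}\quad 1\le|z|<2^L .$$

An *input rotation*, called a loading above, applies $e^{-i\lambda(x)Y}$ to one work qubit, where $\lambda$ is a real affine function of $x$. It consists of $n$ controlled rotations and one single-qubit gate. This is the loading circuit of [1]. That paper uses a single scaling of the weights, whereas we let the angles change from one use to the next, as phase estimation does. The gate count per use is the same. All gates are ideal and may have arbitrary angles.

We consider protocols that touch the inputs only through input rotations. On the work qubits they may apply any gates and measurements, and each choice may depend on earlier outcomes. The *runtime* is the expected number of input rotations, maximized over $x$. A protocol is a *neuron with error $\epsilon$* if, after the ancillas and outcomes are discarded, it maps every state $\sum_xc_x|x\rangle$ to within trace distance $\epsilon$ of
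$$\sum_xc_x|x\rangle|f(x)\rangle .$$
Thus the amplitudes must be preserved. Without this requirement one could simply measure the inputs.

**Theorem 1.**

*(a) For every $0<\epsilon\le1/2$ there is a unitary neuron with error $\epsilon$ and runtime*
$$O\!\left(\frac{L}{\log L}\left(1+\frac{\log(1/\epsilon)}{L^{1/8}}\right)\right).$$
*Besides the input rotations it uses $\mathrm{poly}(L,\log\frac1\epsilon)$ ancillas and gates.*

*(b) For every $n$ and $2^{-n}\le\delta\le1$ there are weights of resolution $\delta$ for which every neuron with error at most $1/100$ has runtime $\Omega(L/\log L)$.*

*Hence, for $\delta\ge2^{-n}$ and $2^{-L^{1/8}}\le\epsilon\le1/100$, the optimal worst-case runtime is*
$$\Theta\!\left(\frac{\log(n/\delta)}{\log\log(n/\delta)}\right).$$

The sign of $z$ is visible in a rotation by $2^{-e}z$ when $2^e$ is comparable to $|z|$, as in Kitaev's phase estimation [11]. The difficulty is that there are $L$ candidate scales $e$ and fewer than $L$ rotations. We first locate the scale within a window of length $O(\sqrt L)$. We then apply a fixed list of $O(L/\log L)$ rotations whose signed subset sums produce every scale in that window. The list uses triangular systems of characters, an idea from coin weighing [12] and from Håstad's threshold gates with large weights [13]. Part (a) is proved in Appendices A and B.

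For part (b), coherence forces the measurement record to be nearly independent of the input. The record can then serve as shared randomness in a one-way protocol for comparing two integers, and the argument of Miltersen et al. [14] applies (Appendix C).

Our second construction removes the ancillas.

**Theorem 2.** *For every $0\le\epsilon\le1/2$ there is a circuit $\sum_x|x\rangle\langle x|\otimes W(x)$ on the inputs and one output qubit, made of input rotations and single-qubit gates, such that*
$$\|W(x)-(-iY)^{f(x)}\|\le\epsilon\quad\text{for all }x .$$
*Its runtime is at most*
$$L\cdot2^{O(\sqrt{\log L})}\cdot\min\{\log(1/\epsilon),\ \log^2n\}.$$
*In particular, $\epsilon=0$ is attained with runtime $L^{1+o(1)}\log^2n$.*

Since $-iY|0\rangle=|1\rangle$, this circuit is a neuron with error $\epsilon$. By Theorem 1(b), at constant error ancillas can save at most a factor $L^{o(1)}$ in the worst case when $\delta\ge2^{-n}$.

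A single qubit has no room to store the scale of $z$, so rotations at the wrong scales must be cancelled. We cancel them with Barrington's commutators [15], which were brought to one qubit in [16,17]. A recursion of large fan-in keeps the overhead small, in the spirit of Cleve [18]. For exactness we use small moduli, as Sinha and Thathachar did for classical threshold programs [19], together with the OR reduction of Høyer and Špalek [20]. The proof is in Appendices D and E.

For majority, Theorem 2 is nearly optimal even when individual gates are counted. A *read-only circuit* on $q$ work qubits is a fixed sequence of gates, each of which applies to the work qubits a quantum channel selected by one input bit.

**Theorem 3.** *Read-only circuits on one qubit compute the majority of $n$ bits exactly with $n\log^{3+o(1)}n$ gates, and with error probability $1/3$ with $n\log^{1+o(1)}n$ gates. For any fixed number of work qubits, error probability $1/3$ requires $\Omega(n\log n/\log\log n)$ gates.*

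The upper bounds are Theorem 2 with $\delta=1$ and $\theta=\sum_ix_i-\lfloor n/2\rfloor-1/2$. They improve the $O(n^2)$ bound of [5] for majority in the same model. The lower bound adapts the method of Alon and Maass [21] to a continuous state space (Appendix F).

## Feedforward neural network

Consider a network of $\ell$ layers, each with at most $n$ neurons taking values $\pm1$. Suppose that weights and biases are bounded by 1, and that every input signal has magnitude at least $\delta/2$. Theorem 2 of [1] simulates such a network on basis inputs in time $O(n^{3.075}\ell\,\delta^{-2.075}\epsilon^{-3.15}\log(\ell/\nu))$, with failure probability $\nu$, by measuring each layer.

**Corollary 4.** *The network can be evaluated exactly and unitarily on any superposition of inputs, with one qubit per neuron and runtime $n\ell\,L^{1+o(1)}\log^2n$.*

*Proof.* Write each $\pm1$ value as $2x_i-1$ and halve the signal. This gives the form used above, with $\delta/2$ in place of $\delta$. Apply Theorem 2 with $\epsilon=0$ to each neuron, layer by layer. ∎

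## Hopfield network

An update of a Hopfield network replaces one neuron by a threshold function of the others. Under the same assumptions on the weights, Theorem 3 of [1] is improved as follows.

**Corollary 5.** *Any $t$ updates of an $n$-neuron Hopfield network can be performed exactly with runtime $t\,L^{1+o(1)}\log^2n$. A classical trajectory needs $n$ qubits. A unitary evaluation on superpositions needs $n+t$ qubits.*

*Proof.* Use the exact neuron of Corollary 4 for each update. In the first case, reset the updated qubit and use it as the output. In the second, use a fresh qubit. ∎

## Discussion

Theorem 1 settles the number of times a coherent neuron must load its weighted sum, in the stated range of errors. It does not concern total gate count with a large workspace, where adders access the inputs differently and can be cheaper. With constant workspace, Theorems 2 and 3 do control the gate count. The results are asymptotic, and we have not optimized constants.

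Three questions remain open.

1. **Very small error.** What is the optimal runtime for $\epsilon$ far below $2^{-L^{1/8}}$?
2. **Ancilla-free overhead.** Can the factor $2^{O(\sqrt{\log L})}$ be replaced by a power of $\log L$?
3. **Exactness.** Is any part of the factor $\log^2n$ necessary?

# SUPPLEMENTARY INFORMATION

We write $\{t\}$ for the fractional part of a real number $t$, and $\|t\|_{\mathbb Z}$ for its distance to the nearest integer.

## A. Many scales from few rotations

In Appendices A and B we assume that $L$ exceeds a sufficiently large constant. For bounded $L$, the exact circuit of Theorem 2 has constant size and proves Theorem 1(a).

Let $u$ be the largest multiple of 4 with $2^u\le\sqrt L$, and set
$$g=2^u,\qquad v=u/4,\qquad G=\left\lceil\frac{2(L+2)}{gv}\right\rceil,\qquad H=Gv .$$
Then $g$ and $H$ are $\Theta(\sqrt L)$, and
$$2^v\ge L^{1/8}/2,\qquad Gg=O(L/\log L),\qquad Hg/2\ge L+2 .$$
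For $0\le i<g/2$, *block $i$* is the set of integers $e$ with $iH<e\le(i+1)H$. We call these integers *scales*.

**Lemma 6.** *There is a fixed list of $Gg$ input rotations with the following property. Given a block $i$, possibly stored in a work register, one pass through the list applies $e^{-i\omega_{e,\sigma}zY}$ to each of a set of qubits labelled $(e,\sigma)$. Here $e$ ranges over block $i$, $\sigma$ ranges over $\{0,1\}^v$, and*
$$|2^e\omega_{e,\sigma}-1|\le2^{1-H}.$$
*The pass uses $L^{O(1)}$ further gates.*

*Proof.* Choose distinct sets $J_0,\dots,J_{g/2-1}\subseteq\{1,\dots,u\}$, each of size at least $u/2=2v$, listed in order of nonincreasing size. For $t\in\{0,1\}^u$ let $\chi_J(t)=(-1)^{\sum_{j\in J}t_j}$. For $0\le c<G$ define
$$\beta_{c,t}=\sum_{k=0}^{g/2-1}2^{\,v-u-kH-cv}\,\chi_{J_k}(t).$$
The list consists of the rotations $e^{-i\beta_{c,t}zY}$.

Each scale in block $i$ is uniquely of the form $e=iH+cv+a$ with $0\le c<G$ and $1\le a\le v$. Let $j_1<j_2<\cdots$ be the elements of $J_i$. Let $A_{a,\sigma}$ be the set of $t$ with
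$$(t_{j_1},\dots,t_{j_v})=\sigma,\qquad t_{j_{v+1}}=\dots=t_{j_{v+a-1}}=0,\qquad t_{j_{v+a}}=1 .$$
These subcubes are pairwise disjoint, and $|A_{a,\sigma}|=2^{u-v-a}$.

Apply rotation $(c,t)$, with sign $\chi_{J_i}(t)$, to the qubit $(e,\sigma)$ for which $t\in A_{a,\sigma}$. If there is no such qubit, apply it to a spare one. The routing uses swaps controlled by $i$, and the sign is set by controlled conjugation with $Z$. The rotations on qubit $(e,\sigma)$ add up to
$$\omega_{e,\sigma}=\sum_k2^{\,v-u-kH-cv}\sum_{t\in A_{a,\sigma}}\chi_{J_i\triangle J_k}(t).$$
The inner sum vanishes unless $J_i\triangle J_k$ consists of coordinates fixed by the subcube. Those coordinates lie in $J_i$, so a nonzero term has $J_k\subseteq J_i$, and hence $k\ge i$. The term $k=i$ equals $2^{-e}$. A term with $k>i$ has magnitude at most $2^{-e}2^{-(k-i)H}$. Summing the geometric series gives the bound. ∎

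## B. Runtime analysis of the neuron with ancillas

Here we prove Theorem 1(a). We first describe a procedure with measurements, for a fixed $x$, and then make it unitary.

**Locating the scale.** Let $s^*=\lfloor\log|z|/H\rfloor$, so that $0\le s^*<g/2$. Let $\mathcal P$ consist of the first $2\lceil H/\log H\rceil$ primes above $H$. By Chebyshev's estimates they are all at most $H^2$. Let $R=\lceil H^{1/4}\rceil$.

For $0\le s<g/2$, *detector $s$* works with $y=2^{-sH}z$. For each $p\in\mathcal P$ and $0\le k\le7$, it applies $e^{-i\pi R^kyY/p}$ to a fresh qubit $|0\rangle$ and measures it. The detector *fires* if any outcome is 1. All detectors together use $O(gH/\log H)=O(L/\log L)$ input rotations.

If $s\ge s^*+2$, then $|y|<2^{-H}$. The probability that any such detector fires is at most $O(L)(\pi R^72^{-H})^2=2^{-\Omega(\sqrt L)}$.

If $s=s^*$, then $1\le|y|<2^H$. An integer nearest to $y$ is nonzero and has magnitude at most $2^H$. It is therefore divisible by at most $H/\log H$ primes of $\mathcal P$. For each remaining prime,
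$$d:=\|y/p\|_{\mathbb Z}\ge\frac1{2p}\ge\frac1{2R^8}.$$
Take the least $k\ge0$ with $R^kd\ge1/(2R)$. Then $k\le7$ and $R^kd\le1/2$. The corresponding qubit gives 1 with probability $\sin^2(\pi R^kd)\ge R^{-2}$. So detector $s^*$ fails to fire with probability at most
$$\exp\!\left(-\frac{H}{R^2\log H}\right)=\exp\!\left(-\Omega(L^{1/4}/\log L)\right).$$

Let $\hat s$ be the largest index of a detector that fires, or 0 if none does. Outside the two events just bounded, $\hat s\in\{s^*,s^*+1\}$.

**Reading the sign.** Let $e^*=\lfloor\log|z|\rfloor+2$, so that $1/4\le2^{-e^*}|z|<1/2$ and $e^*\le L+1$. This scale lies in block $s^*$ or $s^*+1$. Hence it lies in one of the blocks $\hat s-1,\hat s,\hat s+1$.

Apply Lemma 6 to those of the three blocks that exist, with each qubit starting in $|+\rangle$. Measure the qubits, recording outcome 1 as $+1$ and outcome 0 as $-1$. The mean of the value from qubit $(e,\sigma)$ is $\sin(2\omega_{e,\sigma}z)$. Let $S_e$ be the average of the $2^v$ values at scale $e$. Output the sign of $S_e$ for the largest $e$ with $|S_e|\ge0.2$, and an arbitrary sign if there is none.

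By Hoeffding's inequality, all the $S_e$ differ from their means by less than $0.2$, except with probability at most $6H\exp(-0.02\cdot2^v)$. Assume that they do.

For $e\ge e^*$ we have $|2\omega_{e,\sigma}z|\le1.1$, so $\mathbb ES_e$ has the sign of $z$. For $e=e^*$ we also have $|2\omega_{e,\sigma}z|\ge0.45$, so $|\mathbb ES_{e^*}|>0.43$ and $|S_{e^*}|>0.2$. The selected scale thus exists and is at least $e^*$. At that scale $S_e$ has the same sign as its mean, so the output is correct.

The procedure uses $O(L/\log L)$ input rotations and fails with probability $\eta=\exp(-\Omega(L^{1/8}))$.

**Restoring coherence.** The majority of $m$ independent runs fails with probability at most $2^m\eta^{m/2}$. This is at most $\epsilon^2/2$ for some $m=O(1+L^{-1/8}\log(1/\epsilon))$.

Defer all measurements and compute the answer reversibly. The sequence of input rotations is fixed, since the list in Lemma 6 does not depend on the block. Copy the answer to the output qubit and run the computation backwards. For each $x$, the final state is within $\sqrt{2\cdot\epsilon^2/2}=\epsilon$ of $|x\rangle|f(x)\rangle|0\cdots0\rangle$. The circuit is block diagonal in $x$, so the same bound holds for superpositions. ∎

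## C. Lower bound on the runtime

Here we prove Theorem 1(b).

**The weights.** Give one set of inputs to Alice and a disjoint set to Bob, and give any other inputs weight zero. We arrange that
$$\theta=\delta(a-c-1/2),$$
where Alice's inputs determine the integer $a$, Bob's determine $c$, and each integer can take every value in $\{0,\dots,2^m-1\}$. Then $f=1$ exactly when $a>c$.

Weights $\pm\delta$ allow $m=\lfloor\log(\lfloor n/2\rfloor+1)\rfloor$. Weights $\pm2^j\delta$ allow $m=\min\{\lfloor n/2\rfloor,\,1+\lfloor\log(1/\delta)\rfloor\}$. Since $\delta\ge2^{-n}$, the better choice has $m=\Omega(L)$.

**The record is nearly independent of the input.** Take a neuron with error $\epsilon\le1/100$ and runtime $T$. Let $\rho$ be its full record of outcomes and random choices, with distribution $p_x$ on input $x$. After purification, record $\rho$ leaves the work qubits in an unnormalized state of squared norm $p_x(\rho)$.

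For $x\ne x'$, run the neuron on $(|x\rangle+|x'\rangle)/\sqrt2$ and consider the observable
$$|x,f(x)\rangle\langle x',f(x')|+|x',f(x')\rangle\langle x,f(x)| .$$
Its expectation is at least $1-2\epsilon$ by the definition of a neuron. By Cauchy–Schwarz it is at most $\sum_\rho\sqrt{p_x(\rho)p_{x'}(\rho)}$. The total variation distance between $p_x$ and $p_{x'}$ is therefore at most $\sqrt{1-(1-2\epsilon)^2}\le0.2$.

**Rounding.** Let $T'=\lceil20T\rceil$ and $M=\lceil20\pi T'\rceil$. Modify the protocol in two ways. Stop it before it makes more than $T'$ input rotations. In each rotation, round Alice's contribution to the angle, modulo $2\pi$, to the nearest multiple of $2\pi/M$.

Consider the joint distribution of the record and the measured output $o$. Stopping changes it by at most $1/20$ in total variation, by Markov's inequality. Rounding changes it by at most $T'\pi/M\le1/20$. Write $\tilde p_x(\rho,o)$ for the new distribution. Its output is wrong with probability at most $0.11$. Its marginal on $\rho$ is within $0.3$ of $p_{x_0}$, for a fixed input $x_0$.

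**A one-way protocol.** Alice and Bob share a sample $\rho$ from $p_{x_0}$. It specifies which rotations are applied. Alice sends her rounded contributions to the first $T'$ of them, a message $\mu$ with at most $M^{T'}$ values.

Bob now knows every operation along $\rho$. He computes $\tilde p_x(o\mid\rho)$ and samples from it, answering arbitrarily if it is undefined. He errs with probability at most $0.11+0.3=0.41$.

Let $a$ be uniform, with binary digits $a_1,\dots,a_m$, most significant first. If $c$ has digits $a_1,\dots,a_{j-1},0,1,\dots,1$, then $a>c$ exactly when $a_j=1$. So $a_j$ can be predicted from $(\mu,\rho,a_1,\dots,a_{j-1})$ with error at most $0.41$. Let $h_2$ be the binary entropy. Since $\rho$ is independent of $a$, Fano's inequality and the chain rule give
$$T'\log M\ \ge\ I(a;\mu\mid\rho)\ \ge\ m\,(1-h_2(0.41)).$$
As $M=O(T')$ and $m=\Omega(L)$, we obtain $T=\Omega(L/\log L)$. ∎

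## D. Single-qubit sequences

A *sequence* is a product of constant matrices in $SU(2)$ and input rotations, all on the same qubit. Its *cost* is the number of input rotations. Inversion and constant conjugation preserve cost, so we may rotate about any axis. For $U,V\in SU(2)$ we have $\|U-V\|^2=2-\operatorname{tr}(U^{-1}V)$.

The next two lemmas are consequences of standard signal processing [3,4,22]. We derive the forms we need.

**Lemma 7.** *The following can be built from constants in $SU(2)$ and factors $e^{i\phi Z/2}$.*

*(a) Given reals $t_0,\dots,t_{q-1}$, a product with $2(q-1)$ factors that equals $e^{it_{r\bmod q}Z}$ at $\phi=2\pi r/q$, for every integer $r$.*

*(b) Given $|\mu|\le2$ and $0<\eta\le1/2$, a product with $O(\log(1/\eta))$ factors that is within $\eta$ of $e^{i\mu\sin^2(\phi)Z}$ for all $\phi$.*

*Proof.* We first show that any complex trigonometric polynomial $p$ of degree at most $d$ with $|p|\le1$ is the top-left entry of a product with $2d$ factors. By the Fejér–Riesz theorem, $p$ is the first entry of a unit vector
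$$\psi(\phi)=\sum_{k=0}^{D}\psi_ke^{i(k-D/2)\phi},\qquad \psi_k\in\mathbb C^2,\quad D=2d .$$
If $D\ge1$, the coefficient of $e^{iD\phi}$ in $\|\psi\|^2=1$ shows that $\psi_0\perp\psi_D$. Choose a rank-one orthogonal projector $\Pi$ with $\Pi\psi_0=0$ and $\Pi\psi_D=\psi_D$. Multiplying $\psi$ by $e^{-i\phi/2}\Pi+e^{i\phi/2}(I-\Pi)$ gives a vector of the same form with $D-1$ in place of $D$. The inverse of this multiplier is a constant conjugate of $e^{i\phi Z/2}$. When $D=0$, the vector is the first column of a constant matrix in $SU(2)$. The claim follows by induction.

For (a), let $F(\phi)=|q^{-1}\sum_{k=0}^{q-1}e^{ik\phi}|^2$ and take $p(\phi)=\sum_{r=0}^{q-1}e^{it_r}F(\phi-2\pi r/q)$. These translates of $F$ are nonnegative and sum to 1. Hence $|p|\le1$, and $p(2\pi r/q)=e^{it_r}$. A matrix in $SU(2)$ with top-left entry $e^{it}$ equals $e^{itZ}$.

For (b), truncate the exponential series of $e^{i\mu\sin^2\phi}$ at uniform error $\eta^2/4$, and divide by $1+\eta^2/4$. The resulting $p$ has degree $O(\log(1/\eta))$, satisfies $|p|\le1$, and has error at most $\eta^2/2$. The trace formula gives the bound. ∎

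Put $\Gamma=iZ$, and define
$$\mathcal C(V)=e^{i\pi Z/4}\,V\,e^{-i\pi Z/4}\,V^{-1}.$$
Then $\mathcal C(V)=I$ if $V$ is diagonal, and $\mathcal C(V)=\Gamma$ if $V$ is antidiagonal.

**Lemma 8.** *Fix $\Delta>0$, and let $0<\eta\le1/2$. There is a product of constants and $O_\Delta(\log(1/\eta))$ factors $W^{\pm1}$ with the following property for every $W\in SU(2)$. It is within $\eta$ of $I$ if $|W_{00}|^2\ge\frac12+\Delta$, and within $\eta$ of $\Gamma$ if $|W_{00}|^2\le\frac12-\Delta$.*

*Proof.* We use [4, Theorem 3]. Let $S=e^{i\arccos(s)X}$. Suppose that complex polynomials $P,Q$ have degrees at most $d,d-1$, have the parities of $d,d-1$, and satisfy $|P(s)|^2+(1-s^2)|Q(s)|^2=1$ on $[-1,1]$. Then there are phases for which $e^{i\phi_0Z}\prod_{j=1}^d(Se^{i\phi_jZ})$ has top-left entry $P(s)$ for all $s\in[-1,1]$.

Take $d\equiv1\pmod4$ and
$$A(y)=\sum_{k>d/2}\binom dky^k(1-y)^{d-k}.$$
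Its derivative is a positive multiple of $(y(1-y))^{(d-1)/2}$, so $A$ increases on $\mathbb R$. Also $A(0)=0$ and $A(1)=1$. Thus $A(y)/y$ and $(1-A(y))/(1-y)$ are nonnegative polynomials on $\mathbb R$. They equal $|p(y)|^2$ and $|q(y)|^2$ for complex polynomials $p,q$ of degree $(d-1)/2$. Then $P(s)=sp(s^2)$ and $Q(s)=q(s^2)$ meet the conditions, and $|P(s)|^2=A(s^2)$.

Write $W=e^{i\alpha Z}Se^{i\beta Z}$ with $s=|W_{00}|$. Then $\Gamma W^{-1}\Gamma^{-1}=e^{-i\beta Z}Se^{-i\alpha Z}$. Substitute these two matrices alternately for the factors $S$. The interior phases $\alpha,\beta$ cancel, so the product $V$ has $|V_{00}|^2=A(s^2)$.

By Hoeffding's inequality, $V$ is within $O(e^{-d\Delta^2})$ of a diagonal matrix of $SU(2)$ in the first case, and of an antidiagonal one in the second. Take $\mathcal C(V)$. ∎

**Logic with undefined values.** A *test* with error $\eta$ is a sequence together with a value $0$, $1$ or "undefined" for each input. The sequence must be within $\eta$ of $I$ where the value is 0, and within $\eta$ of $\Gamma$ where it is 1. Nothing is required elsewhere. Tests combine as follows.

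* **NOT.** The sequence $\Gamma W^{-1}$ exchanges the values 0 and 1, with the same cost and error.
* **AND.** The result is 0 if either argument is 0, even when the other is undefined. It is 1 if both are 1. To build it, choose a constant $K$ with $K\Gamma K^{-1}=i(Z+X)/\sqrt2$, and form the group commutator of $W$ and $KW'K^{-1}$. This is $I$ if either argument is $I$, and $iY$ if both are $\Gamma$. Conjugate the result so that $iY$ becomes $\Gamma$. Cost and error are at most twice the sums of those of the arguments.
* **OR.** This is the dual of AND, with the same bounds. A balanced tree gives the OR of $k$ tests with $O(k^2)$ uses of them in total.
* **Product.** The product of several tests has value 0 if all have value 0. It has value 1 if one has value 1 and all others have value 0. Costs and errors add.

The next lemma supplies exactness. Its function $\tau$ is Boolean on *every* input.

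**Lemma 9.** *Let $I_0,I_1\subset\mathbb R/\mathbb Z$ be at distance at least a fixed $\Delta>0$, and let $\lambda(x)$ be affine. There is a function $\tau:\{0,1\}^n\to\{0,1\}$ that equals $c$ whenever $\lambda(x)\in I_c$, such that for every real $\mu$ some sequence equals $e^{i\mu\tau(x)Z}$ exactly. Its cost is $O_\Delta(\log^2n\,\log^3L)$.*

*Proof.* Let $C=\lceil100/\Delta\rceil$. Write $\lambda=\lambda_0+\sum_j\lambda_jx_j$, and set
$$K_0=C(n+1),\qquad r_0=\lfloor K_0\{\lambda_0\}\rfloor+\sum_j\lfloor K_0\{\lambda_j\}\rfloor x_j .$$
Then $r_0$ is an integer in $[0,C(n+1)^2]$, and $\|r_0/K_0-\lambda\|_{\mathbb Z}\le1/C$. Since $r_0$ is affine, every $e^{i\mu r_0Z}$ has cost 1.

We now describe a step that shrinks the range. Let $r(x)$ be an integer in $[0,N]$, and let $K$ be a positive integer. Put $P=\lceil\log(CN)\rceil\ge7$ and $M=\operatorname{lcm}(1,\dots,P)$. Nair [23] proved that $M\ge2^P$ for $P\ge7$, so $M\ge CN$. Choose an integer $t$ with $|t/M-1/K|\le1/M$. The integers $M/q$, for $1\le q\le P$, have greatest common divisor 1. Hence $t/M=\sum_{q=1}^Pa_q/q$ for some integers $a_q$. Define
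$$K'=CP,\qquad r'=\sum_{q=1}^P\lfloor K'\{a_qr/q\}\rfloor\in[0,CP^2].$$
Then
$$\|r'/K'-r/K\|_{\mathbb Z}\le P/K'+N/M\le2/C .$$
The $q$-th summand of $r'$ depends only on $r\bmod q$. By Lemma 7(a), every $e^{i\mu r'Z}$ is exactly a product of constants and at most $\sum_q2(q-1)\le P^2$ factors of the form $e^{i\mu'rZ}$.

Apply this step twice, starting from $(r_0,K_0)$. The two values of $P$ are $P_1=O(\log n)$ and $P_2=O(\log L)$. We obtain $(r_2,K_2)$ with $K_2=O(\log L)$ and $\|r_2/K_2-\lambda\|_{\mathbb Z}\le5/C<\Delta/2$.

Let $\tau=1$ if $r_2/K_2$ is at distance less than $\Delta/2$ from $I_1$, and $\tau=0$ otherwise. This has the required values and depends only on $r_2\bmod K_2$. One more use of Lemma 7(a) gives $e^{i\mu\tau Z}$ at cost at most $2K_2P_2^2P_1^2$. ∎

## E. The neuron without ancillas

Here we prove Theorem 2. For integers $a\le b$ we use two kinds of test.

* A *sign test* $\mathsf S[a,b]$ has value $f(x)$ whenever $2^a\le|z|\le2^b$.
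* A *magnitude test* $\mathsf M[a,b]$ has value 0 if $|z|\le2^{a-3}$, and value 1 if $2^a\le|z|\le2^b$.

**Lemma 10.** *Let $m=b-a+1\le L^{O(1)}$. There are tests $\mathsf M[a,b]$ of cost at most $\kappa m$, and tests $\mathsf S[a,a+12]$ of cost at most $\kappa$, in each of two regimes:*

*(i) any prescribed error $\eta=L^{-O(1)}$, with $\kappa=O(\log^4L)$;*

*(ii) error zero, with $\kappa=O(\log^2n\,\log^5L)$.*

*Proof.* (i) The rotation $W=e^{i(\pi/4+2^{-a-13}z)X}$ has $|W_{00}|^2=(1-\sin(2^{-a-12}z))/2$. In the range of $\mathsf S[a,a+12]$, the argument of the sine has magnitude between $2^{-12}$ and 1. Lemma 8 gives the sign test.

For the magnitude test put
$$h=\sum_{j=a}^b\sin^2(2^{-j}z).$$
If $|z|\le2^{a-3}$, then $h\le1/48$. If $2^a\le|z|\le2^b$, then some $2^{-j}|z|$ lies in $[1,2]$, so $0.7\le h\le m$. In that case $2^{-k}h\in[1,2]$ for some integer $k$ with $-1\le k\le\lceil\log m\rceil$.

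For each $k$ in this range, apply Lemma 7(b) to every summand of $h$ with error $0.01/m$. This gives a sequence of cost $O(m\log L)$ within $0.01$ of $e^{i2^{-k}hX}$. The squared modulus of its top-left entry exceeds $2/3$ if $h\le1/48$. It is below $1/3$ if $2^{-k}h\in[1,2]$, because $|\cos|<0.55$ on $[1,2]$.

Amplify each sequence by Lemma 8 to a sufficiently small error $L^{-O(1)}$, and take the OR over $k$. Amplification multiplies the cost by $O(\log L)$, and the OR multiplies it by $O(\log^2L)$.

(ii) For the sign test, use Lemma 9 with $\lambda=2^{-a-14}z$, $I_1=[2^{-14},1/4]$, $I_0=-I_1$ and $\mu=\pi/2$.

For the magnitude test, let $\tau_j$ be given by Lemma 9 with $\lambda=2^{-j-2}z$, $I_0=[-1/32,1/32]$ and $I_1=[1/4,3/4]$. Put $h=\sum_{j=a}^b\tau_j$. This integer is 0 if $|z|\le2^{a-3}$, and lies in $[1,m]$ if $2^a\le|z|\le2^b$.

For $0\le k\le\lfloor\log m\rfloor$, the rotation $V_k=e^{i\pi2^{-k-1}hX}$ is an exact sequence of cost $O(m\log^2n\log^3L)$. If $h=0$, every $V_k$ is $I$. If $h\ge1$, then $V_k=\pm iX$ when $2^k$ is the largest power of two dividing $h$. The OR of the tests $\mathcal C(V_k)$ is the required test. ∎

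**The recursion.** Set
$$D=\lceil\sqrt{\log L}\rceil,\qquad B=\lceil L^{1/D}\rceil,\qquad \ell_k=12B^k\quad(0\le k\le D).$$
Then $L\le B^D\le2^DL$ and $B=2^{O(D)}$. We build $\mathsf S[a,a+\ell_k]$ for all integers $a$ by induction on $k$. Lemma 10 covers $k=0$.

Let $b=a+\ell_{k+1}$. Divide $[a,b]$ at the points $a_j=a+j\ell_k/2$, for $0\le j\le2B$. For $0\le j<2B$ define
$$\mathsf N_j=\mathsf M[a_j,b+3]\ \wedge\ \neg\,\mathsf M[a_{j+1}+3,b+3],$$
$$\mathsf Q_j=\mathsf N_j\ \wedge\ \mathsf S[a_j-3,\ a_j-3+\ell_k].$$
We claim that
$$\mathsf S[a,b]=\Big(\prod_{j\text{ even}}\mathsf Q_j\Big)\ \vee\ \Big(\prod_{j\text{ odd}}\mathsf Q_j\Big)\tag{1}$$
is a sign test.

Assume $2^a\le|z|\le2^b$, and put $y=\log|z|$. The test $\mathsf N_j$ has value 1 for $y\in[a_j,a_{j+1}]$. It has value 0 for $y\notin(a_j-3,\,a_{j+1}+3)$. Since $\ell_k/2+6\le\ell_k$, the sign test in $\mathsf Q_j$ is valid throughout this larger interval.

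If $z<0$, then each $\mathsf Q_j$ has an argument with value 0. So (1) has value 0.

If $z>0$, choose $j$ with $y\in[a_j,a_{j+1}]$. Then $\mathsf Q_j$ has value 1. Every other $j'$ of the same parity has $\mathsf N_{j'}=0$, because consecutive division points are at least 6 apart. The product containing $\mathsf Q_j$ therefore has value 1. So does (1), whatever the other product is. This proves the claim.

**Cost and error.** Expression (1) uses each of the $2B$ smaller sign tests 4 times, and each of the $4B$ magnitude tests 8 times. Each magnitude test costs at most $2\kappa\ell_{k+1}$. The cost $T_k$ at level $k$ thus satisfies
$$\frac{T_{k+1}}{\ell_{k+1}}\le8\,\frac{T_k}{\ell_k}+64B\kappa,\qquad T_0\le\kappa .$$
Hence
$$T_D=O(8^DB\kappa\,\ell_D)=\kappa L\,2^{O(\sqrt{\log L})}.$$
If the tests of Lemma 10 have error $\eta$, the errors satisfy $E_{k+1}\le8BE_k+32B\eta$. So $E_D\le(40B)^D\eta\le80^DL\eta$.

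Since $\ell_D\ge L$, the test $\mathsf S[0,\ell_D]$ has value $f(x)$ on every input. In regime (ii) it equals $\Gamma^{f(x)}$ exactly, at cost $L\,2^{O(\sqrt{\log L})}\log^2n$.

In regime (i), take $\eta=1/(10\cdot80^DL)$. The test then has error at most $0.1$ and cost $L\,2^{O(\sqrt{\log L})}$. Conjugate it so that $\Gamma$ becomes $iX$. Its top-left entry now has modulus at least $0.9$ if $f=0$, and at most $0.1$ if $f=1$. Lemma 8 turns it into a sequence within $\epsilon$ of $\Gamma^{f(x)}$, at a further factor $O(\log(1/\epsilon))$.

Choose the cheaper regime, and conjugate so that $\Gamma$ becomes $-iY$. ∎

## F. Gate lower bound for majority

Here we prove the lower bound in Theorem 3. Consider a read-only circuit on $q$ work qubits with $T$ gates that computes majority with error probability at most $1/3$. It reads every input, so $k=\lceil2T/n\rceil\ge2$. We may assume that $n$ is large and $k\le n/12$, since otherwise the bound is immediate.

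At least $n/2$ inputs are read at most $k$ times each. Cut the circuit into $2k^2$ consecutive segments of at most $n/(4k)+1$ gates. By the pigeonhole principle, there are $k$ segments that contain all reads of some set $A$ of inputs with
$$|A|\ge\frac{n}{2(2k^2)^k}.$$
Let $C\supseteq A$ be the set of all inputs read in these segments. Then $|C|\le n/4+k\le n/3$.

Set the inputs in $C\setminus A$ to zero. For $0\le j\le|A|$, set the first $j$ inputs of $A$ to one and the rest to zero. The chosen segments then implement a $k$-tuple of channels $\Phi_j$. This tuple does not depend on the inputs outside $C$, and the other segments do not depend on $j$.

For $j<j'$, set exactly $\lfloor n/2\rfloor-j$ inputs outside $C$ to one. Majority is then 0 for $j$ and 1 for $j'$, so the acceptance probabilities differ by at least $1/3$. It follows that $\Phi_j$ and $\Phi_{j'}$ are at distance at least $1/3$ in the norm given by the sum of the $k$ diamond norms.

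These tuples lie in a ball of radius $k$ in a real normed space of dimension $16^qk$. Comparing volumes gives $|A|+1\le(1+6k)^{16^qk}$. Therefore
$$n\le2\,(2k^2)^k\,(1+6k)^{16^qk}.$$
For fixed $q$ this forces $k=\Omega(\log n/\log\log n)$, and so $T=\Omega(n\log n/\log\log n)$. ∎
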